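# Deciding inferability and well-quasi-orderedness of pure context-free schemes is TOWER-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a finite set of non-erasing pure context-free productions. The languages that $P$ generates from regular sets of axioms are inferable from positive data exactly when the derivation relation of $P$ is a well-quasi-order. We prove that deciding this property is TOWER-complete under elementary reductions, even if all right hand sides have length two. This determines the complexity of a decision problem left open by Bucher, Ehrenfeucht and Haussler in 1985. When the property fails, there is a word no power of which derives a higher power. We bound the length of the shortest such word by a tower of exponentials, and show that no elementary bound exists.

*Keywords:* grammatical inference, pure grammars, well-quasi-orders, total regulators, non-elementary complexity.

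## 1 Introduction

A pure grammar has a single alphabet, and every word derived from an axiom belongs to its language [12]. Koshiba, Mäkinen and Takada [10] showed that uniform and deterministic pure context-free languages are inferable from positive data. Their grammars have one axiom. They observed [10, Remark 4] that unrestricted sets of axioms destroy such results, since any finite sample can then serve as the axiom set of a grammar without productions.

In this paper we fix the productions and let the axioms vary. The outcome then depends on the productions. Over the alphabet $\{a\}$, the production $a\to aa$ gives an inferable class, while the empty set of productions does not. The dividing line is whether the derivation relation is a well-quasi-order. For the general connection between well-quasi-orders and inference, see [1].

Well-quasi-orders defined by derivations were studied by Ehrenfeucht, Haussler and Rozenberg [5]. Bucher, Ehrenfeucht and Haussler [3] proved that non-erasing context-free productions define a well-quasi-order if and only if they form a *total regulator*, that is, generate a regular language from every set of axioms. They characterized this by the unavoidability of a context-free language, gave necessary conditions in terms of periodic words, and left decidability open. One obstacle is that an avoidable context-free language need not be avoided by any periodic word [11]. The closest later work we know is that of Klíma and Kolegar [9]. They obtained a periodic criterion and an exponential time algorithm when the relation is given by a finite ordered semigroup, in which case the language to be avoided is regular.

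We show that for productions the problem is TOWER-complete. Thus it is decidable, and even primitive recursive, but cannot be solved in time bounded by any fixed number of exponentials. Section 4 proves the upper bound, and with it the sufficiency of the periodic conditions of [3]. Section 5 proves the lower bound for the 2-uniform productions considered in [10].

## 2 Preliminaries

The empty word is $\lambda$, and $lg(w)$ is the length of $w$. Positions are numbered from $0$, and $w[p,q)=w_p\cdots w_{q-1}$.

A *scheme* is a finite set $P$ of productions $a\to\beta$ over a given finite alphabet $\Sigma$, with $a\in\Sigma$ and $\beta\in\Sigma^+$. It is *2-uniform* if always $lg(\beta)=2$. We put $\sigma=|\Sigma|$ and let $m\ge2$ bound the lengths of the right hand sides. For $S\subseteq\Sigma^+$, let
$$L(P,S)=\{w\mid s\Rightarrow^*w\text{ for some }s\in S\}.$$
The classes $\mathcal R(P)$ and $\mathcal F(P)$ consist of these languages for nonempty regular and nonempty finite $S$, respectively. Both are indexed families of context-free languages.

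Inference means identification in the limit [8]. A *tell-tale* of $L$ in a class is a finite set $T\subseteq L$ such that no member $L'$ of the class satisfies $T\subseteq L'\subsetneq L$.

**Theorem 1** ([2]) *In an indexed family inferable from positive data, every language has a tell-tale.*

A class has *finite elasticity* if there are no words $w_0,w_1,\ldots$ and members $L_1,L_2,\ldots$ with $w_0,\ldots,w_{n-1}\in L_n$ and $w_n\notin L_n$ for all $n\ge1$ (see [10]).

The relation $\Rightarrow^*$ is a *well-quasi-order* (wqo) if every infinite sequence $w_0,w_1,\ldots$ over $\Sigma$ has $i<j$ with $w_i\Rightarrow^*w_j$. We call a word *rigid* if it has no factor $av$ with $a\in\Sigma$, $v\ne\lambda$ and $a\Rightarrow^*av$.

**Theorem 2** ([3]; see also [9]) *The following are equivalent for a scheme $P$: the relation $\Rightarrow^*$ is a wqo; $L(P,S)$ is regular for every $S$; there are only finitely many rigid words.*

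Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(f(n))$ for some elementary function $f$. Hardness refers to many-one reductions computable in elementary time [14].

**Theorem 3** ([13,15]; see [14]) *It is TOWER-hard to decide whether a monadic second-order sentence holds in some nonempty finite linear order.*

## 3 A negative result

A *witness* for $P$ is a nonempty word all of whose powers are rigid.

**Theorem 4** *If $u$ is a witness, then no power of $u$ derives a higher power. Consequently, $\Rightarrow^*$ is not a wqo, $\mathcal F(P)$ does not have finite elasticity, and $\mathcal R(P)$ is not inferable from positive data.*

Proof. Suppose $u^i\Rightarrow^*u^j$ with $i<j$. Let $p$ be the first position of $u^i$ whose letter derives at least two letters. The factor it derives starts at position $p$ of $u^j$, and hence with the same letter. So $u^j$ is not rigid, a contradiction.

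Thus $\Rightarrow^*$ is not a wqo. The language $L_n=L(P,\{u,\ldots,u^n\})$ does not contain $u^{n+1}$, so $\mathcal F(P)$ does not have finite elasticity. Every finite subset of $L(P,u^+)$ lies in some $L_n$. Hence $L(P,u^+)$ has no tell-tale, and Theorem 1 applies. ∎

## 4 Deciding inferability

We shall show that one sufficiently long rigid word yields a witness. Put $\kappa(n)=m^{\sigma(n+2)^2}$. A *pivot* of a word $u$ is a factorization $u=\alpha a\beta$, $a\in\Sigma$, such that
$$a\Rightarrow^*(a\beta\alpha)^ka$$
for some $k\ge1$, called an *exponent*. Every multiple of an exponent is an exponent.

**Lemma 5** *Let $1\le lg(u)\le n$. Every pivot of $u$ has an exponent at most $\kappa(n)$. If $u^{\kappa(n)}$ is rigid, then $u$ is a witness.*

Proof. Suppose a letter derives a word accepted by an automaton with $s$ states. Take a smallest such derivation tree, and label each node by its letter and the states before and after its yield in an accepting run. No label repeats on a branch, so the yield has length at most $m^{\sigma s^2}$.

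Let $a\gamma$ be a conjugate of $u$. An automaton with at most $n+2$ states accepts the words $(a\gamma)^ka$, $k\ge1$. This gives the first claim. Another such automaton accepts the prefixes of length at least two of the powers of $a\gamma$. So if some power of $u$ is not rigid, a factor of length at most $\kappa(n)$ shows it, and this factor occurs in $u^{\kappa(n)}$. ∎

**Lemma 6** *If there is no witness of length at most $n$, then every nonempty word of length at most $n$ has a pivot.*

Proof. We use induction on the length of the word $u$. Having a pivot is invariant under conjugation. Since $u$ is not a witness, we may assume that $u=a\gamma_1\gamma_2$ and $a\Rightarrow^*u^ja\gamma_1$, where the derived word has length at least two. If $\gamma_1=\lambda$, then $j\ge1$ and we are done.

Otherwise the shorter word $a\gamma_2$ has a pivot, with some exponent $k$. If the pivot is at its first letter, then
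$$a\Rightarrow^*(a\gamma_2)^ka\Rightarrow^*u^{(j+1)k}a.$$
If it is at $b$, where $\gamma_2=\delta b\varepsilon$, then
$$b\Rightarrow^*(b\varepsilon a\delta)^kb\Rightarrow^*(b\varepsilon u^ja\gamma_1\delta)^kb=(b\varepsilon a\gamma_1\delta)^{(j+1)k}b.$$
In both cases $u$ has a pivot. ∎

We next annotate rigid words. Let
$$\Delta=\{(a,B,E)\mid a\in\Sigma,\ B,E\subseteq\Sigma,\ a\notin B\}.$$
Words over $\Delta$ are written in capitals, and their underlying words over $\Sigma$ in lower case. The sets at position $p$ are $B_p$ and $E_p$. A word $W$ is *valid* if
$$c\Rightarrow^*w[p,q),\quad c\in\Sigma,\quad q\ge p+2\qquad\text{imply}\qquad c\in B_p\cap E_{q-1}.$$
Factors of valid words are valid. If $W$ is valid, then $w$ is rigid. Conversely, every rigid word has a *least* valid annotation, whose sets contain only the letters required by this condition.

A *window* is a factor of length $m$. A word $Z$ of length $\ell+m$, $\ell\ge1$, is a *loop* with *border* $V$ if its first and last windows both equal $V$ and, for $0\le i<m$,
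$$c\Rightarrow^*z[i,\ell+i)\,c\quad(c\in B_i),\qquad c\Rightarrow^*c\,z[i+1,\ell+i+1)\quad(c\in E_i).$$
Being a loop does not depend on the context in which $Z$ occurs. To *contract* a loop is to replace it by its border.

**Lemma 7** *If $Z$ is a loop with border $V$ and $XZY$ is valid, then $XVY$ is valid.*

Proof. Consider a factor of $XVY$, of length at least two, whose underlying word is derived from a letter $b$. We verify the validity condition by induction on its length. The words $XV$ and $VY$ are factors of $XZY$. So we may assume that the factor is $X'VY'$, where $X'$ is a nonempty suffix of $X$ and $Y'$ is a nonempty prefix of $Y$.

Call a node of the derivation tree *large* if its yield has length at least two. Take the lowest large ancestor of the first letter of $V$. It has at most $m$ children, and the child containing that letter is not large. If some later child is large, then the yield of the first such child begins in $V$. Otherwise the yield of the ancestor ends in $V$.

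In either case we have a large node, labelled $c$ say, whose yield begins or ends at some position $i$ of $V$. This yield is shorter than $X'VY'$. By induction, $c\in B_i$ or $c\in E_i$, respectively.

Insert at this node the corresponding derivation from the definition of a loop. This gives $b\Rightarrow^*x'zy'$. Since $XZY$ is valid, $b$ belongs to the first $B$-set of $X'$ and the last $E$-set of $Y'$, as required. ∎

The *rank* of a window is the number with digits
$$|B_0|,|E_0|,|B_1|,|E_1|,\ldots,|B_{m-1}|,|E_{m-1}|$$
in base $\sigma+1$, the most significant first. All ranks are smaller than $\rho=(\sigma+1)^{2m}$. Let $\mathcal V_r$ be the set of valid words all of whose windows have rank smaller than $r$. It is closed under taking factors. It is also closed under contraction, since each window of $XVY$ lies in $XV$ or in $VY$.

We shall bound the lengths in $\mathcal V_r$ by induction on $r$. In the next two lemmas we assume:

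$(*)$ *All words in $\mathcal V_r$ are shorter than $d$, and there is no witness shorter than $d$.*

Let $Z$ be a valid word of length $\ell$, and let $\alpha c\beta$ be a pivot of some word shorter than $d$. We call it

- a *start certificate* for $c$ at position $p$ if $\alpha\Rightarrow^*z[0,p)$ and $c\beta\Rightarrow^*z[p,\ell)$;
- an *end certificate* for $c$ at position $p$ if $\alpha c\Rightarrow^*z[0,p+1)$ and $c\beta\Rightarrow^*c\,z[p+1,\ell)$.

In both cases $\alpha c\beta\Rightarrow^*z$. A window of $Z$ is *certified* if, at each of its positions $p$, every $c\in B_p$ has a start certificate and every $c\in E_p$ has an end certificate.

**Lemma 8** *Assume $(*)$, and let $Z\in\mathcal V_{r+1}$ have length $\ell\ge m$. Then $Z$ has a certified window, or some letter $z_p$ has a start certificate at its own position $p$.*

Proof. Suppose no window is certified. We form a labelled directed graph on $\{0,\ldots,\ell\}$. For each $p<\ell$ it has a *step* from $p$ to $p+1$, labelled $z_p$. It has a *jump* from $p$ to $q\ge p+2$, labelled $c$, in the following two cases:

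(i) $c\Rightarrow^*z[p,q)$, and $c$ has no start certificate at $p$;

(ii) for some $t$ with $p+2\le t\le q$, we have $c\Rightarrow^*z[p,t)$ and $c\Rightarrow^*c\,z[t,q)$, and $c$ has no end certificate at $t-1$.

The label of any path from $p$ to $q$ derives $z[p,q)$. Let $y$ be the label of a path from $0$ to $\ell$ with the fewest edges.

*The word $y$ is rigid.* Suppose $c\Rightarrow^*cv$, where $c$ labels an edge of this path from $p$ to $q$, and $v\ne\lambda$ labels its continuation to $q'$. Then $c\Rightarrow^*c\,z[q,q')$. If the edge is a step, then $z$ is not rigid. If it is a jump, then there is a jump of the same kind from $p$ to $q'$, which shortens the path. Both are impossible.

*The least annotation $Y$ of $y$ belongs to $\mathcal V_r$.* Since $Z$ is valid, the sets of $Y$ at an edge from $p$ to $q$ are contained in $B_p$ and $E_{q-1}$, respectively. Take a window of $Y$ whose first edge starts at $p$, and compare it with the window $Z[p,p+m)$.

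Suppose it contains a jump. Let the first jump be at offset $i$ and have label $c$. None of the first $2i$ digits has increased. The next digit has decreased, because $c\in B_{p+i}$, whereas a letter of $Y$ is never in its own $B$-set.

Suppose instead that it consists of steps. Then no digit has increased. As $Z[p,p+m)$ is not certified, one of its sets contains a letter $c$ without the required certificate. If $c$ were in the corresponding set of $Y$, then a jump of kind (i), or of kind (ii) with $t=q$, would replace at least two edges of the path. So some digit has decreased.

In both cases the rank has dropped, and hence $Y\in\mathcal V_r$.

By $(*)$ and Lemma 6, $y$ is shorter than $d$ and has a pivot $\alpha c\beta$. Let the edge labelled by this $c$ start at $p$. If it were a jump of kind (i), the pivot would be a start certificate for $c$ at $p$. If it were a jump of kind (ii), the pivot would be an end certificate for $c$ at $t-1$. So the edge is a step, and the pivot is a start certificate for $z_p$ at $p$. ∎

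Give each word $Z$ of Lemma 8 a *colour*. If $Z$ has a certified window, choose one. The colour then consists of this window, as a word over $\Delta$, and a certificate for each member of each of its sets. Otherwise the colour is a start certificate for some $z_p$ at $p$. Positions in $Z$ are not recorded. With $D=d^2\sigma^d$, the number of colours is at most
$$C=D+|\Delta|^mD^{2m\sigma}.$$
By Lemma 5, $K=\kappa(d)!$ is an exponent of every certificate.

**Lemma 9** *Assume $(*)$, and let $M\ge1$. Every $W\in\mathcal V_{r+1}$ of length at least $m(KM+1)^C$ has a factor $U_1\cdots U_MV$ in which each $U_iV$ is a loop with border $V$.*

Proof. Put $n=KM+1$. Among the $n^C+1$ points $0,m,\ldots,mn^C$, give each pair $p<q$ the colour of $W[p,q)$. We use the argument of Erdős and Szekeres [7]. For each point and colour, record the number of edges of a longest increasing path of that colour ending at the point. Different points have different records, so some recorded number is at least $n$. Thus $W$ has a factor $Z_0Z_1\cdots Z_{KM}$ whose parts all have the same colour.

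Consider $Z_0,\ldots,Z_K$. Let $\alpha c\beta$ be a start certificate in their common colour. Write $z_0=xy$ and $z_K=x'y'$, cutting just before the certified positions. Then
$$c\Rightarrow^*c\beta(\alpha c\beta)^{K-1}\alpha c\Rightarrow^*y\,z_1\cdots z_{K-1}\,x'c.$$
If the colour were of the second kind, both $y$ and $y'$ would begin with $c$, and $w$ would not be rigid. So the colour contains a certified window $V$.

For an end certificate, cut just after the certified positions. Then
$$c\Rightarrow^*c\beta(\alpha c\beta)^{K-1}\alpha c\Rightarrow^*c\,y\,z_1\cdots z_{K-1}\,x'.$$
These derivations show that the factor from the chosen window of $Z_0$ to that of $Z_K$, both included, is a loop with border $V$. The same holds between $Z_{(i-1)K}$ and $Z_{iK}$ for every $i\le M$. ∎

**Theorem 10** *There is a number $\tau(P)\le\mathrm{tow}(O((\sigma+1)^{2m}))$, given by an explicit recurrence, such that if $P$ has a rigid word of length $\tau(P)$, then it has a witness shorter than $\tau(P)$.*

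Proof. Put $d_0=m+\sigma$. Given $d=d_r$, define $C$ and $K$ as above, and put
$$R=m(K+1)^C,\qquad M=\kappa(R)\,|\Delta|^R,\qquad d_{r+1}=m(KM+1)^C.$$
Let $\tau(P)=d_\rho$. We have $d_r\le R\le d_{r+1}$, and $d_{r+1}$ is bounded by a fixed number of exponentials of $d_r$. This gives the stated estimate.

Assume that there is no witness shorter than $\tau(P)$. We prove, for $r\le\rho$, that all words in $\mathcal V_r$ are shorter than $d_r$. Since $\mathcal V_\rho$ contains all valid words, the theorem follows.

A word in $\mathcal V_0$ has no window, so the claim holds for $r=0$. Suppose it holds for some $r<\rho$. Then $(*)$ holds with $d=d_r$. If $\mathcal V_{r+1}$ has a word of length at least $d_{r+1}$, Lemma 9 gives a word $U_1\cdots U_MV\in\mathcal V_{r+1}$ in which each $U_iV$ is a loop with border $V$.

We first shorten the loops separately. By Lemma 9 with $M=1$, every word in $\mathcal V_{r+1}$ of length at least $R$ contains a loop. Keep the first letter of $U_iV$, and contract loops in the rest for as long as possible. Contraction preserves the first and last windows of a word. Hence the result is a word $U_i'V$ that begins with $V$ and satisfies $1\le lg(U_i')<R$.

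At least $\kappa(R)$ of the words $U_i'$ equal one word $U$. For these indices, perform the same contractions inside $U_1\cdots U_MV$. For every other index, contract the whole loop $U_iV$, which deletes $U_i$. Each operation remains available after the others: all $U_jV$ and $U_j'V$ begin with $V$, so every block is still followed by $V$.

By Lemma 7 the resulting word is valid, and it contains $U^{\kappa(R)}$. By Lemma 5, $u$ is a witness shorter than $R$. This contradicts our assumption. ∎

**Theorem 11** *The following conditions on a scheme $P$ are equivalent, and deciding them is in TOWER:*

(i) *$\Rightarrow^*$ is a wqo;*

(ii) *$\mathcal R(P)$ is inferable from positive data;*

(iii) *$\mathcal F(P)$ has finite elasticity;*

(iv) *every nonempty word $u$ derives $u^k$ for some $k\ge2$;*

(v) *there is no witness.*

Proof. By Theorem 4, each of (i)–(iv) implies (v). Condition (v) implies (i) by Theorems 10 and 2. It implies (iv) by Lemma 6, since a pivot with exponent $k$ gives $u\Rightarrow^*u^{k+1}$.

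Assume (i). Words showing infinite elasticity would form a sequence in which no word derives a later one, so (iii) holds. For (ii), let the inference algorithm keep a finite set $S$, add each example not in $L(P,S)$, and conjecture $L(P,S)$. By (i), only finitely many examples are added. The final conjecture contains all examples and is contained in the target.

To decide the conditions, test all words of length $\tau(P)$ for rigidity by context-free parsing. There is a witness if and only if one of them is rigid. The time is elementary in $\tau(P)$ and the size of $P$. ∎

**Remark 12** Theorem 11 also holds when erasing productions are allowed. Form $P'$ by deleting erasable letters from right hand sides in all possible ways and discarding empty right hand sides. A letter derives the same nonempty words in $P$ and $P'$, so the witnesses are the same. If there is none, (i) and (iv) pass from $P'$ to $P$, and (ii) and (iii) follow as before.

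It remains to extend Theorem 4. Suppose $u^i\Rightarrow^*u^j=w$ with $i<j$, and let the first $p$ letters derive $w[0,f(p))$. Take the least $p$ with $f(p+1)>p+1$. Then $f(p)\le p$. A derivation never decreases the number of non-erasable letters, so $w[f(p),p)$ is erasable. Hence $w_p\Rightarrow^*w[p,f(p+1))$, and $u$ is not a witness.

## 5 2-uniform schemes

For the lower bound we use words that describe walks in a tree, whose branches describe walks in another tree, and so on. This is related to iterated pushdown storage [6] and iterated unfolding [4]. The additional difficulty is that a pure scheme cannot hide its auxiliary letters. We must prevent every word containing them from being a witness.

Consider disjoint finite alphabets $\Gamma_0,\ldots,\Gamma_k$ and relations $N_i\subseteq\Gamma_i\times\Gamma_i$. A *path* is a word over $\Gamma_i$, possibly empty, whose adjacent pairs are in $N_i$. Let $F_i$ be the free group on $\Gamma_i$, and put $\Gamma_i^\pm=\Gamma_i\cup\Gamma_i^{-1}$. For $i\ge1$, let a homomorphism $F_i\to F_{i-1}$ be given that maps $\Gamma_i$ into $\Gamma_{i-1}^\pm$. A word over $\Gamma_i^\pm$ then has an image in every $F_j$, $j\le i$.

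The *forbidden* elements of $F_i$ are the following, where $g,h\in\Gamma_i$:
$$gh\ \text{ and }\ h^{-1}g^{-1}\quad\text{for }(g,h)\notin N_i,\qquad\qquad gh^{-1}\quad\text{for }g\ne h.$$
A word over $\Gamma_i^\pm$ is *legal* if none of its factors has a forbidden image in any $F_j$, $j\le i$.

Some letters of the *top* alphabet $\Gamma_k$ are declared *initial* and some *final*. No pair of $N_k$ may enter an initial letter or leave a final one. A *complete* word is a legal word over $\Gamma_k$ that begins with an initial letter and ends with a final one. We call these data a *cascade* if

(C1) no word in any $\Gamma_i^+$ has all its powers legal, and

(C2) every prefix of a complete word has a path as its image in each $F_j$.

**Lemma 13** *In a cascade, if all powers of a word $u$ over $\Gamma_i^\pm$ are legal, then $u=1$ in $F_i$. Moreover, if $s$ and $t$ are paths over $\Gamma_i$, then $s^{-1}t$ is not forbidden.*

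Proof. Legality is preserved by taking factors and inverses. It is preserved by free reduction, since every factor of the reduced word equals, in $F_i$, a factor of the original word. If $u\ne1$, then all powers of its cyclically reduced form are legal. They contain no factor $gh^{-1}$, so this form or its inverse belongs to $\Gamma_i^+$. This contradicts (C1).

The reduced form of $s^{-1}t$ is $x^{-1}y$, where $x$ and $y$ are paths. No forbidden element has this form. ∎

We use two operations on cascades. A *refinement* replaces the top alphabet by a new alphabet with a map to the old one. The map must send related pairs to related pairs, initial letters to initial letters, and final letters to final letters. Images in the lower groups are defined through it. Conditions (C1) and (C2) are inherited. The new complete words are the paths from an initial to a final letter that map to old complete words. In particular, a refinement can attach free bits to letters, or record a run of a finite automaton and require it to accept.

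For the second operation, give every top letter a *mode* $0$, $1$ or $*$. A *strategy tree* is a finite rooted tree, with edges labelled by top letters, such that

- every branch spells a complete word, and
- every inner node has either one outgoing edge, of mode $*$, or two, of modes $0$ and $1$.

Its *tour* is the record of a depth-first traversal, with mode $0$ before mode $1$. We write $g^\downarrow$ on descending an edge labelled $g$, and $g^\uparrow$ on ascending it.

The *traversal* of the cascade has the additional top alphabet $\Gamma_{k+1}=\{g^\downarrow,g^\uparrow\mid g\in\Gamma_k\}$, with $g^\downarrow\mapsto g$ and $g^\uparrow\mapsto g^{-1}$. The relation $N_{k+1}$ consists of

- $(g^\downarrow,h^\downarrow)$, where $(g,h)\in N_k$ and $h$ has mode $0$ or $*$;
- $(g^\downarrow,g^\uparrow)$, where $g$ is final;
- $(g^\uparrow,h^\downarrow)$, where $g$ has mode $0$, $h$ has mode $1$, and both or neither are initial;
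- $(g^\uparrow,h^\uparrow)$, where $g$ is not initial and has mode $1$ or $*$.

The new initial letters are the $g^\downarrow$ with $g$ initial and of mode $0$ or $*$. The new final letters are the $g^\uparrow$ with $g$ initial and of mode $1$ or $*$.

**Lemma 14** *The traversal is a cascade, and its complete words are exactly the tours of strategy trees.*

Proof. A prefix of a tour is a path, and its image in $F_k$ is a prefix of a branch. By (C2), all its images are paths. By Lemma 13 the tour is legal, and hence complete.

Now read a legal word over $\Gamma_{k+1}$ as a sequence of stack operations, with $g^\downarrow$ pushing $g$ and $g^\uparrow$ popping. If $g$ is on top, then the factor read since its push, that push included, has image $g$. Legality therefore implies that a following push of $h$ has $(g,h)\in N_k$, and that a following pop is $g^\uparrow$.

Let the word be complete. It first pushes an initial letter. An initial letter can be pushed only onto the empty stack. After it is popped, the word either ends or pushes another initial letter. Thus the initial letters are exactly the bottom letters, the empty stack is never popped, and the stack is empty at the end. So the word traverses a tree. The definition of $N_{k+1}$ gives the required modes at inner nodes and final letters at leaves. Each branch is the reduced image of a legal prefix, and so is complete. Hence the word is a tour. This also proves (C2).

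For (C1), suppose all powers of $u\in\Gamma_{k+1}^+$ are legal. By Lemma 13, the image of $u$ in $F_k$ is $1$. So the number of pushes minus the number of pops varies periodically along $uuu\cdots$. At a minimum after the start, a pop is followed by a push $h^\downarrow$, and $h$ has mode $1$. The next return to this minimum is by $h^\uparrow$. But $h^\uparrow$ can only be followed by another pop, contradicting minimality. ∎

Let $\mathcal C$ be a cascade with top alphabet $\Gamma_k$, obtained by traversal. We construct a 2-uniform scheme $P(\mathcal C)$. Its letters are a symbol $\#$, the letters of $\Gamma_k$, which have *level* $k$, and letters $[i,g]$ of level $i$, for $i<k$ and $g\in\Gamma_i^\pm\cup\{1\}$. The letter $[i,g]$ has image $g$ in $F_i$. Thus every word whose letters have level at least $i$ has an image in $F_i$. The productions are:

(1) $[i,g]\to bc$, if $b$ and $c$ have level at least $i$ and $bc$ has image $g$ in $F_i$;

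(2) $\#\to bc$, if for some $i<k$ the letters $b$ and $c$ have level at least $i$ and $bc$ has a forbidden image in $F_i$;

(3) $\#\to gh$, if $g,h\in\Gamma_k$ and $(g,h)\notin N_k$, except when $g$ is final and $h$ is initial;

(4) $c\to c\#$ and $\#\to\#c$, for every letter $c$.

The scheme $Q(\mathcal C)$ is defined in the same way, but without the exception in (3).

**Lemma 15** *Every complete word of $\mathcal C$ is a witness for $P(\mathcal C)$. If $u$ is a witness for $P(\mathcal C)$, then $\mathcal C$ has a complete word of length at most $lg(u)$. The scheme $Q(\mathcal C)$ has no witness, and in it $\#$ derives no factor of a complete word.*

Proof. Let $w$ be complete. It is a tour, so its image in $F_{k-1}$ is $1$. By (C2) and Lemma 13, no factor of a power of $w$ has a forbidden image in any $F_i$, $i<k$.

Suppose $\#$ derives such a factor in $P(\mathcal C)$. A lowest node labelled $\#$ uses (2) or (3), and only (1) is used below it. Productions (1) preserve images, which excludes (2). They do not rewrite top letters, and no right hand side of (3) occurs in a power of $w$, which excludes (3). So $\#$ derives no such factor. The only production for a top letter $g$ is $g\to g\#$. Hence $w$ is a witness. Applied to $w$ alone, the same argument proves the last claim about $Q(\mathcal C)$.

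For the converse, let $i<k$, and let $v$ be a word of length at least two whose letters have level at least $i$. If its image in $F_i$ has reduced length less than $lg(v)$, then some letter has image $1$ or two adjacent letters cancel. In either case some adjacent pair is the right hand side of a production (1) of level $i$. Repeating this replacement shows that $[i,g]\Rightarrow^*v$ if the image is $g\in\Gamma_i^\pm\cup\{1\}$, and that $\#\Rightarrow^*v$ if the image is forbidden.

Let $u$ be a witness for either scheme. By (4), $u$ does not contain $\#$, and $\#$ derives no factor of a power of $u$. Let $i$ be the least level in $u$.

Suppose $i<k$. Replace the letters of $u$ by their images in $F_i$, omitting those equal to $1$. All powers of the resulting word are legal, so $u$ has image $1$ by Lemma 13. Choose a conjugate $cv$ of $u$ with $c$ of level $i$. Then $cvc$ has the same image as $c$, so $c\Rightarrow^*cvc$. This is a contradiction.

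Thus $u\in\Gamma_k^+$, and no factor of its powers has a forbidden image below level $k$. By (C1), some adjacent pair in these powers is not in $N_k$. For $Q(\mathcal C)$ this is impossible by (3). For $P(\mathcal C)$, every such pair consists of a final and an initial letter. The factor between two consecutive such boundaries is complete and has length at most $lg(u)$. ∎

Let $\mathcal Y_0$ be the cascade with a single letter, both initial and final, and $N_0=\emptyset$. To obtain $\mathcal Y_{j+1}$, attach a free bit to every top letter of $\mathcal Y_j$, use it as the mode, and take the traversal. The top alphabet of $\mathcal Y_j$ has $4^j$ letters.

Attaching bits to one complete word in all ways gives a strategy tree, and every inner node of any strategy tree has two children. By induction, $\mathcal Y_j$ has a complete word, and all its complete words have length at least $\mathrm{tow}(j)$.

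**Theorem 16** *For each $j\ge1$ there are 2-uniform schemes $P_j$ and $Q_j$ over $O(4^j)$ letters such that*

(i) *$P_j$ has a witness, but every nonempty word $u$ shorter than $\mathrm{tow}(j)$ derives $u^k$ for some $k\ge2$;*

(ii) *$\mathcal R(Q_j)$ is inferable from positive data, but for some subalphabet $\Gamma$, every tell-tale of $L(Q_j,\Gamma^+)$ in this class contains a word of length at least $\mathrm{tow}(j)$.*

Proof. Take $P_j=P(\mathcal Y_j)$ and $Q_j=Q(\mathcal Y_j)$. Part (i) follows from Lemmas 15 and 6. The class $\mathcal R(Q_j)$ is inferable by Lemma 15 and Theorem 11.

Let $\Gamma$ be the top alphabet, $w$ a complete word, and $L=L(Q_j,\Gamma^+)$. A nontrivial derivation from $\Gamma^+$ introduces $\#$, so it cannot end in $w$. Hence $L\setminus\{w\}$ is closed under derivation. By Theorem 2 it is regular, so it belongs to $\mathcal R(Q_j)$. Every tell-tale of $L$ must therefore contain $w$. ∎

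We can now prove the main result.

**Theorem 17** *Deciding whether a scheme satisfies the conditions of Theorem 11, or equivalently whether it is a total regulator, is TOWER-complete. This remains true for 2-uniform schemes.*

Proof. The upper bound is Theorem 11. Since TOWER is closed under complement, it suffices to reduce the problem of Theorem 3 to the existence of a witness.

Relativize the given sentence to an existentially quantified nonempty set. This preserves satisfiability, and if the new sentence holds in an order with $\ell$ elements, it holds in all larger finite orders. By the usual translation into automata, we can write it in elementary time as
$$\exists x_0\,\forall x_1\,\exists x_2\cdots\exists x_n\in\{0,1\}^\ell:\quad\mathcal A\text{ accepts }(x_0,\ldots,x_n).$$
Here $n$ is even, and $\mathcal A$ is a deterministic automaton with $q$ states that reads columns in $\{0,1\}^{n+1}$. Eliminating a quantifier costs one subset construction. So if the sentence is satisfiable, it holds for every $\ell\ge\mathrm{tow}(q+n+1)$. Put $\mathcal Y=\mathcal Y_{q+n+1}$.

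We define cascades $\mathcal G_0,\ldots,\mathcal G_n$. Some top letters will be *active*, and some will *announce* a bit with an index. To obtain $\mathcal G_0$, attach a free bit to each top letter of $\mathcal Y$. Every letter is active and announces its bit with index $0$.

To obtain $\mathcal G_j$, give all top letters of $\mathcal G_{j-1}$ mode $*$ and take the traversal. Its complete words are
$$g_1^\downarrow\cdots g_t^\downarrow\,g_t^\uparrow\cdots g_1^\uparrow,$$
where $g_1\cdots g_t$ is complete in $\mathcal G_{j-1}$. The letter $g^\downarrow$ is inactive and announces whatever $g$ announces. If $g$ is inactive, then $g^\uparrow$ is inactive and announces nothing. If $g$ is active, refine $g^\uparrow$ by attaching a free bit. The two resulting letters are active and announce this bit with index $j$.

By induction, the complete words of $\mathcal G_j$ correspond bijectively to the tuples $(y,x_0,\ldots,x_j)$, where $y$ is complete in $\mathcal Y$ and $x_i\in\{0,1\}^{lg(y)}$. Moreover:

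(a) The word announces the bits of $x_0$, then those of $x_1$, and so on, at positions depending only on $lg(y)$. Its first $lg(y)$ letters carry $y$ and announce $x_0$.

(b) The letter at each position is determined by $y$ and the bits announced up to and including that position.

(c) The active letters carry the columns of $(x_0,\ldots,x_j)$, in their original order if $j$ is even and in reverse order otherwise.

Refine $\mathcal G_n$ by running $\mathcal A$ on the active letters and requiring acceptance. By (c), exactly the accepted tuples remain. Property (b) is preserved because $\mathcal A$ is deterministic. If a letter announces a bit of odd index, let that bit be its mode. Give all other letters mode $*$. We claim that a strategy tree exists if and only if the sentence is satisfiable.

Suppose the sentence is satisfiable, and fix a complete word $y$ of $\mathcal Y$. The sentence holds for $\ell=lg(y)$, so the existential player has a winning strategy when the bits are chosen in the order given by (a). By (b), the prefix tree of the complete words following this strategy is a strategy tree.

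Conversely, take a strategy tree. On any branch the letters announcing $x_0$ have mode $*$, so they are shared by all branches. No complete word of $\mathcal Y$ is a proper prefix of another, and hence all branches have the same $y$. By (a), the tree selects one value at each existential bit and contains both values at each universal bit. All its branches are accepted. Thus the sentence holds for $\ell=lg(y)$.

Let $\mathcal C$ be the traversal of this last cascade. By Lemmas 14 and 15, the 2-uniform scheme $P(\mathcal C)$ has a witness if and only if the sentence is satisfiable. We have used $O(q+n)$ operations. One multiplies the size of the top alphabet by $q$, and each of the others at most doubles it. So the reduction takes elementary time. ∎

## 6 Concluding remarks

For a fixed scheme, inference with regular axiom sets can fail only for a periodic reason: the powers of one word generate a strictly increasing chain of languages. Deciding whether this happens is TOWER-complete. Even when inference is possible, tell-tales may need words of non-elementary length.

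The height of the tower bounding the shortest witness is not determined. For 2-uniform schemes over $\sigma$ letters, our results place it between $\Omega(\log\sigma)$ and $O(\sigma^4)$ in the worst case. Our lower bound uses growing alphabets, so the complexity over a fixed alphabet with unbounded right hand sides remains open. Finally, Remark 12 does not characterize total regulators with erasing productions. Over $\{a\}$, the production $a\to\lambda$ is a total regulator but does not define a wqo.
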